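# Identifiability and Generalizability from the Dependency Graph in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Inverse Reinforcement Learning (IRL), several experts identify their common reward when a matrix built from their dynamics has the right rank. Rolland et al. [1] showed that this never happens if the state contains an exogenous variable. Exogeneity is a property of the graph recording which state variables influence which, and we ask what else this graph decides. We first show that, if every variable depends on its own previous value, two generic experts identify the reward up to a function of the exogenous variables. On no other graph is the number of experts bounded independently of the sizes of the variables. We then determine this number for every graph by a minimum cut formula, up to a factor depending only on the number of variables. For $m$-valued i.i.d. shocks it lies between $m$ and $2m$, and both bounds are attained, which settles a conjecture of [1]. Finally, when the experts differ only in the dynamics of some variables, or only in their discount factors, we compute the remaining ambiguity exactly and characterize the changes to which the recovered reward generalizes.

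## 1 Introduction

A reward learned from demonstrations is useful mainly because it predicts behavior after the environment changes. A single expert does not support such predictions, since potential shaping modifies the reward without modifying the optimal policy [2, 3]. Experts in different environments are subject to different shapings, and a rank condition tells whether any shaping is common to all of them [3, 1].

In applications, the state is usually a list of variables, such as a position and a wind direction, or a capital stock and a productivity level. Each variable evolves according to a few others. The modeler knows this dependency graph before estimating any transition probability, and would like to know at that point how many experts to observe and how they should differ.

Two findings of [1] suggest that the graph carries this information. An exogenous variable prevents identification up to a constant, whatever the transition probabilities. Moreover, generalization took two experts in their investment model and four in their windy gridworld. They conjectured that the latter number is related to the number of wind directions.

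However, the rank condition does not readily answer such questions. With $d$ binary variables of bounded in-degree, an environment has $O(d)$ parameters, while the matrix for two experts has $2^{d+1}$ columns. Its entries satisfy many algebraic relations, and for many graphs it is rank deficient at every parameter value, even without exogenous variables.

In this work, we read the number of experts off the graph. Two suffice when every variable has a self-loop (Theorem 3), and a minimum cut governs the general case (Theorem 5). We then study experts that differ in only part of the dynamics. On graphs with self-loops, a change in one variable's dynamics can be predicted in exactly two situations: that variable was varied across the experts, or all variables that the agent can influence were (Corollary 9).

## 2 Related work

Cao et al. [3] characterized identifiability from two entropy regularized experts. Rolland et al. [1], our starting point, gave rank conditions for identifiability and generalizability, and the negative result on exogenous variables. Schlaginhaufen and Kamgarpour showed that generalizing to an open set of transition laws requires identification up to a constant [4], and quantified the rank condition through principal angles [5]. Villin et al. [6] select environments from a given finite set, with transfer guarantees up to a bias from the directions that the set does not identify. Yao et al. [7] consider unknown discount factors. These results are stated in terms of given transition matrices. We compute the unidentified directions, and the number of environments needed, from the graph alone.

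Factored dynamics are a standard model [8], and Dietterich et al. [9] showed that an exogenous part of the reward is irrelevant to control. Deciding a generic rank from a graph is the idea of structural controllability [10]. There the graph is the zero pattern of the matrix, whereas our matrices are typically dense and exponentially larger than the graph. Marking the mechanisms that differ between environments follows the selection diagrams of Pearl and Bareinboim [11].

The proof of Theorem 5 borrows two ideas. Bounding a rank by a cut, and attaining it by routing indices along disjoint paths, is the argument of Cui et al. [12] for tensor networks. Spending part of an alphabet on a label, so that one function can play several roles, is the dynamic routing of Riis and Gadouleau [13]. Here we must also separate all reward components from one another, over an infinite horizon and with variables too small to hold a label.

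### 2.1 Related works in the economics literature

Payoffs in dynamic discrete choice models are not identified without restrictions [14]. Kalouptsidi et al. [15] characterize the counterfactuals that are nevertheless identified, through conditions on the model's matrices. Corollary 9 is a graphical criterion of this kind for data from several regimes.

## 3 Preliminaries

We consider finite Markov decision processes with states $\mathcal S$, actions $\mathcal A$, known transitions $T$ and a known discount factor $\gamma\in(0,1)$. Each expert maximizes the entropy regularized discounted reward, with a common known temperature, and its policy is observed in every state. We write $(Tv)(s,a)=\sum_{s'}T(s'|s,a)v(s')$ and $(Iv)(s,a)=v(s)$, and we set $U(T,\gamma)=\mathrm{Im}(I-\gamma T)$. We use the following form of [3, Theorem 1] and [1, Theorems 3 and 11].

**Theorem 1.** *Suppose that $k$ experts act optimally for a reward $r$ in $(T^1,\gamma_1),\dots,(T^k,\gamma_k)$. The rewards compatible with their policies form the set $r+K$, where*
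$$K=\bigcap_{j=1}^k U(T^j,\gamma_j).$$
*The experts generalize to $(T,\gamma)$, meaning that every compatible reward yields the optimal policy there, if and only if $K\subseteq U(T,\gamma)$.*

The state consists of variables $s_i\in\mathcal S_i=\{0,\dots,m_i-1\}$ for $i\in V=\{1,\dots,d\}$. We regard the action as a further variable $s_0=a$ with $m_0$ values. All $m_i$ are at least $2$. The *dependency graph* $G$ is a directed graph on $V\cup\{0\}$, with loops allowed and no edge into $0$. An *environment on $G$* has the form
$$T(s'|s,a)=\prod_{i\in V}P_i\big(s_i'\,|\,s_{\mathrm{pa}(i)}\big),$$
where $\mathrm{pa}(i)$ is the set of parents of $i$. The table $P_i$ is the *mechanism* of $i$. A variable is *persistent* if $i\in\mathrm{pa}(i)$, and $G$ is persistent if all its state variables are.

For a set $B$ of variables, let $m_B=\prod_{i\in B}m_i$ and $\mathrm{pa}(B)=\bigcup_{i\in B}\mathrm{pa}(i)$. Let $F_B$ be the $m_B$-dimensional space of functions of $s_B$. For $B\subseteq V$ we have $TF_B\subseteq F_{\mathrm{pa}(B)}$. Moreover, $T(fg)=Tf\cdot Tg$ when $f$ and $g$ depend on disjoint sets of state variables.

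The *delay* $\ell(i)$ is the length of a shortest directed path from $0$ to $i$. The *endogenous* variables $D\subseteq V$ are those of finite delay, and $N=V\setminus D$ are the *exogenous* ones. We assume $D\ne\emptyset$, and put
$$L=\max_{i\in D}\ell(i),\qquad V_h=\{i\in V\cup\{0\}:\ell(i)\ge h\}.$$
Thus $V_1=V$, $V_h=N$ for $h>L$, and $\mathrm{pa}(V_h)\subseteq V_{h-1}$ for $h\ge1$.

Since $\mathrm{pa}(N)\subseteq N$ and $I-\gamma T$ is injective, $(I-\gamma T)F_N=F_N$. Hence $K\supseteq F_N$ always, which is the obstruction of [1, Corollary 6]. The best possible outcome is $K=F_N$. The experts then generalize to every environment on $G$ and every discount factor. If $N=\emptyset$, this is identification up to a constant.

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the free entries of the mechanisms. It then holds almost surely for mechanisms drawn from a density. The reward is always arbitrary.

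**Definition 2.** The *expert number* $k^*$ of $G$ and $(m_i)$ is the least $k$ such that, for every choice of $\gamma_1,\dots,\gamma_k$, generic environments $T^1,\dots,T^k$ on $G$ satisfy $K=F_N$.

All our lower bounds on $k^*$ hold in a strong sense: with fewer experts, no choice of environments and discount factors gives $K=F_N$.

## 4 Reward identification and generalization

We first let all mechanisms vary across the experts and study $k^*$ (Theorems 3 and 5, Corollary 6). We then restrict how the experts differ and determine where the recovered reward can be used (Theorems 7 and 8, Corollary 9). All proofs are in Appendix A.

### 4.1 Reward identifiability

Our first result characterizes the graphs on which two experts are always enough.

**Theorem 3.** *If $G$ is persistent, then $k^*=2$, whatever the number of variables, their sizes and the number of actions. If some variable $i$ is not persistent, then $k^*\ge m_i/m_{\mathrm{pa}(i)}$, which is unbounded as $m_i$ grows.*

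The first statement covers, for instance, a binary action that reaches an arbitrarily large system only through one binary variable. In that case the matrix of the rank condition is square, so there are no spare equations.

For other graphs, the difficulty is that the state forgets. A reward on a set $B$ of variables affects a decision only after the action has had time to reach $B$. By then, the law of $s_B$ may depend on the initial state through a narrow bottleneck, and one expert reveals only as many numbers as this bottleneck has values.

**Definition 4.** Let $B\subseteq V$ with $B\not\subseteq N$, and let $t=\min_{i\in B}\ell(i)$. Put $B_t=B$ and $B_{h-1}=\mathrm{pa}(B_h)$ for $h=t,\dots,1$. The action belongs to $B_0$ and to no other $B_h$.

The undirected graph $H_B$ has a node $(i,h)$ in *layer* $h$ for each $i\in B_h$. For $h\ge1$, the *family* of $(i,h)$ consists of this node and the nodes $(p,h-1)$ with $p\in\mathrm{pa}(i)$. Two nodes are adjacent when they lie in a common family. A *separator* is a set $Z$ of nodes meeting every path from layer $t$ to layer $0$, possibly at an endpoint. We define
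$$\mathrm{cut}(B)=\min_{Z}\prod_{(i,h)\in Z}m_i,\qquad \kappa=\max_{B\subseteq V,\ B\not\subseteq N}\frac{m_B}{\mathrm{cut}(B)}.$$

Layer $t$ is itself a separator, so $\kappa\ge1$.

**Theorem 5.** *For every dependency graph and all sizes of the variables,*
$$\frac{\kappa}{2}\le k^*\le C_d\,\kappa,\qquad C_d=4^d(2d+2)^{(d+1)^2}.$$

For a fixed model whose variables are discretized more and more finely, possibly at different rates, this gives the exact order of growth of the number of experts.

**Remark 1.** We have not optimized $C_d$, but it must be at least exponential in $d$. There are graphs with $d=5n+1$ and $k^*\ge(8/7)^n\kappa$.

Absolute constants are available when the only non-persistent variables are i.i.d. shocks, such as the wind in [1].

**Corollary 6.** *Suppose that every variable is persistent or has no parent, and that the parentless variables take $m\ge2$ joint values. Then*
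$$m\le k^*\le 2m.$$
*For every $m$, each bound is attained by some graph.*

Persistent exogenous variables do not enter this count, however many values they take.

### 4.2 Generalization to unknown environments

We now consider experts that share part of their environment. When only the discount factor varies, [1, Corollary 12] shows that two experts generalize to all discount factors under a commutativity assumption. Generically, the required number is set by the largest delay.

**Theorem 7.** *Let $G$ be persistent and $T$ generic. For any distinct $\gamma_1,\dots,\gamma_k$, the experts in $(T,\gamma_1),\dots,(T,\gamma_k)$ have*
$$K=(I-\gamma_1T)\cdots(I-\gamma_kT)\,F_{V_k},\qquad \dim K=m_{V_k}.$$
*In particular, they generalize to a new discount factor if and only if $k\ge L+1$, in which case $K=F_N$.*

Each additional discount factor thus reaches one step further into the graph, whereas a single generic change of all mechanisms reaches the whole of it. We next vary only some mechanisms.

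**Theorem 8.** *Let $G$ be persistent and $J\subseteq V$. Suppose that $k$ experts share the discount factor $\gamma$ and the mechanisms outside $J$, and are otherwise generic. Assume $k\ge2$ if $J\subseteq D$ or $D\subseteq J$, and $k\ge L+1$ otherwise. Then*
$$K=F_N+(I-\gamma T^1)F_{V\setminus J},\qquad \dim K=m_N+m_{V\setminus J}-m_{N\setminus J}.\tag{1}$$

**Remark 2.** The number $L+1$ cannot be lowered in general, even when $J$ is a single exogenous variable.

Formula (1) turns the rank test for generalizability into a comparison of sets.

**Corollary 9.** *In the setting of Theorem 8, let $T$ be obtained from $T^1$ by replacing the mechanisms in a set $J'\subseteq V$. If*
$$J'\subseteq J\qquad\text{or}\qquad D\subseteq J,$$
*then the experts generalize to $(T,\gamma)$ for every replacement. Otherwise they fail to do so for a generic replacement, however many experts are observed.*

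In particular, varying all endogenous mechanisms lets us predict the response to changes in exogenous processes that were never varied. If even one endogenous mechanism is held fixed, this is no longer possible.

Finally, the wind experiment of [1] varies only the law of the shock, and its other dynamics are not generic. It can be treated directly.

**Proposition 10.** *Let the states be pairs $(x,w)$, where $x$ takes at least two values and $w$ takes $m$ values. Let $T^p(x',w'|x,w,a)=P_{a,w}(x,x')p(w')$. Suppose that the only functions $u(x)$ for which $P_{a,w}u$ is independent of $a$ for every $w$ are the constants. Then, for a common discount factor, $T^{p^1},\dots,T^{p^k}$ generalize to $T^p$ if and only if $p$ lies in the affine hull of $p^1,\dots,p^k$. Generalizing to all laws hence takes exactly $m$ experts.*

## 5 Examples

We apply the results to two environments of [1] and to one with delays. All computations are exact.

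**WindyGridworld.** We take the displacement to be caused by the wind recorded in the current state. Then $P_{a,w}=((1-\alpha)M_a+\alpha\bar M)M_w$, where $M_a$ and $M_w$ are deterministic moves, $\bar M$ is a move to a random neighbor, and $\alpha<1$.

Suppose that $P_{a,w}u$ does not depend on $a$. Then $M_wu$ agrees on any two cells with a common neighbor, so it is constant on each checkerboard color. A blocked move at the boundary equates the two colors. Hence $u$ is constant on the range of each wind move. On a grid of side at least $3$, these four ranges share a cell and cover the grid, so $u$ is constant. Proposition 10 now gives exactly four experts, as observed numerically in [1].

**Strebulaev–Whited.** Capital depends on itself and on the action, and productivity depends on itself. The graph is persistent with $L=1$. For generic mechanisms, two experts with different productivity processes therefore generalize to every other productivity process, but not to a generic change in the law of capital. With $20$ values per variable, (1) gives $\dim K=39$. The discretization in [1] has nullity $800-552=248$, so it is not generic, although it generalizes in the same way in the test reported there.

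**A lagged shock.** Let the action drive a path $0\to1\to\dots\to L$ of persistent variables. Add exogenous variables $w_1\to\dots\to w_n$ without loops, each with $q$ values, where $w_1$ has no parent and $w_n$ is a parent of variable $1$.

In $H_B$, a node $(w_i,t)$ with $i\le t$ is disconnected from layer $0$. The other nodes of layer $t$ reach layer $0$ by disjoint paths. Hence $\kappa=q^{\min(L,n)}$, and $k^*=\Theta(q^{\min(L,n)})$ as $q\to\infty$. For $1<L<n$, this is of a different order from both the number $q$ of shock values and the number $q^n$ of exogenous states.

## 6 Conclusion

The dependency graph and the sizes of its variables determine how many generic experts IRL needs. The number is two on persistent graphs, and is given by a minimum cut in general. On persistent graphs, we also obtained the exact ambiguity left by experts that differ in some mechanisms or in their discount factors. Three limitations remain.

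**Exact observations.** As in the rank conditions of [1], policies and transitions are known exactly. We do not bound the principal angles that govern finite-sample guarantees [5], and they may be small on deep graphs.

**Genericity.** Our lower bounds hold for all mechanisms. Special ones, such as deterministic mechanisms, may need more experts than our upper bounds.

**Constants and mixed changes.** The best constant in Theorem 5 lies between $2^{\Omega(d)}$ and $2^{O(d^2\log d)}$. We have also not computed $K$ when the discount factors and only part of the endogenous mechanisms change together.

## A Proofs

### A.1 Preliminary lemmas

A *signed mechanism* is a real table whose rows sum to one. Whenever the maps $I-\gamma_jT^j$ are injective, as they are for stochastic mechanisms, $K$ is isomorphic to the solution space of
$$(I-\gamma_1T^1)v^1=\dots=(I-\gamma_kT^k)v^k.\tag{2}$$

**Lemma 11.** *Consider a homogeneous linear system whose coefficients are polynomials in the mechanisms, some of which may be shared between environments. If its nullity is at most $n$ for one choice of signed mechanisms, then it is generically at most $n$.*

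*Proof.* A minor witnessing the rank is a nonzero polynomial on the affine space of signed mechanisms. The stochastic mechanisms have nonempty interior in this space. ∎

By continuity of minors, if matrices $A_\tau$ converge to $A$, then the nullity of $A_\tau$ is at most that of $A$ for large $\tau$. We use this together with Lemma 11.

For $c\ne0$, let $x_{i,c}=\mathbf 1[s_i=c]$. A *monomial* is a product of such indicators over distinct variables, which form its *support*. The monomials with support contained in $B$ are a basis of $F_B$. Choosing a signed mechanism for $i$ amounts to choosing the functions $Tx_{i,c}\in F_{\mathrm{pa}(i)}$ arbitrarily.

**Lemma 12.** *Let $B\subseteq V$, and suppose that each $T^j$ has rank at most $\rho$ on $F_B$. If $k\rho<m_B$, then $K\ne F_N$.*

*Proof.* Some nonzero $g\in F_B$ satisfies $T^jg=0$ for all $j$. Put $r=g$ if $g\notin F_N$. Otherwise put $r=g\,x_{i,1}$ with $i\in D$. In both cases $r\notin F_N$ and $T^jr=0$, so $r=(I-\gamma_jT^j)r$ for every $j$. ∎

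### A.2 Proof of Theorem 3

We prove a stronger statement, which also serves for Theorem 8. It allows $D=\emptyset$, and it includes the value $z=0$ because the induction needs it.

**Lemma 13.** *Let $G$ be persistent, $J\subseteq V$, and $z_1,z_2\in\{0\}\cup(1,\infty)$. Assume that $z_1=z_2$ or $D\subseteq J$. For generic $T^1,T^2$ sharing the mechanisms outside $J$, the system*
$$(z_1I-T^1)v^1=(z_2I-T^2)v^2\tag{3}$$
*has nullity at most $m_{V\setminus(J\cap D)}$.*

*Proof.* Further actions only add equations, so we assume $\mathcal A=\{0,1\}$. We use induction on $|D|$.

Suppose that $D=\emptyset$. By persistence, we may let every variable keep its value. Then (3) reads $(z_1-1)v^1=(z_2-1)v^2$, which has nullity $m_V$, and Lemma 11 applies.

Otherwise, pick a child $e$ of the action, let $m=m_e$, and identify $\mathcal S_e$ with $\mathbb Z/m$. Let $G'$ be obtained by deleting $e$ and replacing it by $0$ in all remaining parent sets. This graph is persistent. Its endogenous set is $D\setminus\{e\}$, as one sees by cutting a path from the action at its last visit to $\{0,e\}$. Put $n=m_{V\setminus(\{e\}\cup(J\cap D))}$.

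*The other mechanisms.* Let $R^j_{a,b}$ be the transition matrix of the variables in $V\setminus\{e\}$ in environment $j$, when the action is $a$ and $s_e=b$. For each $c\in\mathbb Z/m$, the matrices $(R^j_{a,c+a})_{a=0,1}$ form a pair of environments on $G'$ sharing the mechanisms outside $J$. Every such pair arises in this way, because both $a$ and $c+a$ distinguish the two actions.

We can therefore fix generic mechanisms for the variables other than $e$ so that, for every $c$, the induction hypothesis bounds by $n$ the nullity of this pair, both for $(z_1,z_2)$ and for $(0,0)$. We can also require all $R^j_{a,b}$ to be invertible, since they can be specialized to the identity.

*The mechanism of $e$.* Each pair $(a,s_e)$ equals $(a,c+a)$ for exactly one $c$. Writing $\delta_c$ for the point mass at $c$, we set
$$P^j_e(\cdot\,|\,a,\ s_e=c+a)=\delta_0+\tau\,\epsilon^j_a(\delta_c-\delta_0),\qquad
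\epsilon^j_a=\begin{cases}1&\text{if } e\notin J,\\ \mathbf 1[a=j-1]&\text{if } e\in J.\end{cases}$$
This signed mechanism is shared when $e\notin J$.

Let $v^j_b$ be the restriction of $v^j$ to $s_e=b$, and let $u^j_c=v^j_c-v^j_0$. The equations of (3) indexed by $(a,c)$ are
$$z_1v^1_{c+a}-R^1_{a,c+a}\big(v^1_0+\tau\epsilon^1_au^1_c\big)=z_2v^2_{c+a}-R^2_{a,c+a}\big(v^2_0+\tau\epsilon^2_au^2_c\big).$$
Those with $c=0$ do not involve $\tau$. We divide the others by $\tau$ and let $\tau\to\infty$, which gives
$$\epsilon^1_aR^1_{a,c+a}u^1_c=\epsilon^2_aR^2_{a,c+a}u^2_c\qquad(a=0,1,\ c\ne0).\tag{4}$$

Consider first the solutions of the limit system with all $u^j_c=0$. For these, the equations with $c=0$ are system (3) on $G'$, so they form a space of dimension at most $n$.

If $e\in J$, then (4) and invertibility force all $u^j_c=0$. The limit nullity is then at most $n$.

If $e\notin J$, then for each $c\neq0$, (4) is system (3) on $G'$ with $z_1=z_2=0$. It confines $(u^1_c,u^2_c)$ to a space of dimension at most $n$. The limit nullity is then at most $(m-1)n+n=mn$.

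In both cases the bound equals $m_{V\setminus(J\cap D)}$. It holds for large $\tau$, and hence generically. ∎

For persistent $G$, Lemma 13 with $J=V$ and $z_j=1/\gamma_j$ gives $\dim K\le m_N$, so $K=F_N$. One expert is not enough, since $\dim U(T,\gamma)=m_V>m_N$. The second statement of the theorem is Lemma 12 with $B=\{i\}$ and $\rho=m_{\mathrm{pa}(i)}$. ∎

### A.3 Proof of Theorem 5

Let $B$ and $t$ be as in Definition 4, so that $1\le t\le d$. For $f\in F_B$ and $h<t$, the function $T^hf$ does not depend on the action. Therefore
$$f-\gamma^tT^tf=(I-\gamma T)\sum_{h<t}\gamma^hT^hf\in U(T,\gamma).\tag{5}$$

**Lower bound.** The function $T^tf$ is obtained by multiplying $f$, evaluated on layer $t$, by one mechanism for each family, and summing over the values of layers $1,\dots,t$.

Let $Z$ be a minimum separator, and let $Y$ be the set of nodes reachable from layer $t$ by a path avoiding $Z$. Then $Y$ avoids layer $0$. Layer $t$, and every family that meets $Y$, lie in $Y\cup Z$. Multiplying $f$ by the mechanisms of these families and summing over the values on $Y$ gives a function of the values on $Z$. The function $T^tf$ depends linearly on it. Hence $T^t$ has rank at most $\mathrm{cut}(B)$ on $F_B$.

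By (5), $K\cap F_B$ has codimension at most $k\,\mathrm{cut}(B)$ in $F_B$. If $K=F_N$, this codimension is $m_B-m_{B\cap N}\ge m_B/2$. Thus $k\ge\kappa/2$.

**Upper bound.** We construct experts that each read one block of coefficients of the reward. Given sets $X_i\subseteq\mathcal S_i\setminus\{0\}$ for $i\in B$, the *box monomials* are the products $\prod_{i\in B}x_{i,c_i}$ with $c_i\in X_i$.

**Lemma 14.** *There are integers $1\le n_i\le m_i-1$, for $i\in B$, with*
$$\prod_{i\in B}n_i\ge(2d+2)^{-(d+1)^2}\,\mathrm{cut}(B),$$
*such that the following holds for every $\gamma$ and every box with $|X_i|=n_i$. For large $\tau$, there are signed environments $T_\tau$ with $I-\gamma T_\tau$ injective, and matrices $M_\tau$ with kernel $U(T_\tau,\gamma)$, converging to a matrix $M$ that*

*(i) annihilates every monomial that does not have a box monomial as a factor;*

*(ii) is injective on the span of the box monomials.*

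*Proof.* **Step 1: routing.** For $i\in V\cup\{0\}$, let $b_i$ be the largest $b\ge1$ with $(d+1)2^b\le m_i-1$, and call $i$ *large*. If there is no such $b$, put $b_i=0$ and call $i$ *small*. In both cases $m_i\le(2d+2)2^{b_i}$.

We apply Menger's theorem with node capacities $b_i$. It gives $\nu$ paths from layer $t$ to layer $0$, with at most $b_i$ of them through each node $(i,h)$, and a separator $Z$ with $\sum_{(i,h)\in Z}b_i=\nu$. Since $H_B$ has at most $(d+1)^2$ nodes,
$$\mathrm{cut}(B)\le(2d+2)^{(d+1)^2}2^\nu.$$
The paths visit only nodes of large variables. We shorten them so that each meets layers $t$ and $0$ only at its endpoints. Let $\nu(i,h)$ be the number of paths through $(i,h)$, and set $n_i=2^{\nu(i,t)}$. Then $\prod_{i\in B} n_i=2^\nu$.

**Step 2: labels.** For each large $i$, choose pairwise disjoint sets $X_{i,h}\subseteq\mathcal S_i\setminus\{0\}$ of size $2^{\nu(i,h)}$, one for each node $(i,h)$, with $X_{i,t}=X_i$ if $i\in B$. There is room because $i$ has at most $d+1$ nodes. We say that the values in $X_{i,h}$ have *label* $h$, and we identify them with the assignments of one bit to each path through $(i,h)$.

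For each small $i$, fix a value $c_i^*\ne0$, with $X_i=\{c_i^*\}$ if $i\in B$. Put $X_{i,h}=\{c_i^*\}$ for all its nodes.

For $i\in V$ and $c\ne0$, let $\psi_{i,c}$ be the sum, over the nodes $(i,h)$ with $h\ge1$ and $c\in X_{i,h}$, of the indicator that both of the following hold:

- $s_p\in X_{p,h-1}$ for every large parent $p$ of $i$;
- with the value $c$ at $(i,h)$ and the values $s_p$ at $(p,h-1)$, any two nodes of this family lying on the same path assign it the same bit.

Thus $\psi_{i,c}$ is a nonnegative combination of monomials whose support is the set of large parents of $i$. It involves only labels smaller than $t$.

**Step 3: the environment.** Put $y_{i,c}=x_{i,c}/\tau$ if $i\in B$ and $c\in X_i$, and $y_{i,c}=x_{i,c}$ otherwise. For small $p$, write $y_p=y_{p,c_p^*}$. For a parameter $\sigma>0$, we define
$$T_\tau y_{i,c}=\sigma\,\psi_{i,c}\prod_{\substack{p\in\mathrm{pa}(i)\setminus B\\ p\text{ small}}}y_p\ \prod_{\substack{p\in\mathrm{pa}(i)\cap B\\ p\text{ small}}}(1+y_p).\tag{6}$$
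The image of a $y$-monomial is the product of the corresponding expressions (6). When we expand it in $y$-monomials, $\tau$ enters only through the rule $y_p^2=y_p/\tau$ for small $p\in B$. The matrix of $T_\tau$ in the $y$-basis hence converges to a nonnegative matrix $\tilde T$, computed with the rule $y_p^2=0$ for these $p$.

Let $E$ denote evaluation at $a=0$, which discards the monomials containing the action. When $I-\gamma ET_\tau$ is invertible on $F_V$, the map $I-\gamma T_\tau$ is injective, and
$$\Lambda_\tau r=r-(I-\gamma T_\tau)(I-\gamma ET_\tau)^{-1}Er$$
has kernel $U(T_\tau,\gamma)$. It also fixes every $r$ with $Er=0$.

At $\sigma=0$, $\tilde T$ fixes $1$ and annihilates all other monomials. So $I-\gamma E\tilde T$ is invertible for small $\sigma$. For such $\sigma$, the matrix of $\Lambda_\tau$ in the $y$-basis is defined for large $\tau$ and has a limit $\tilde\Lambda$.

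Let $M_\tau$ be the matrix of $\tau^{-|B|}\Lambda_\tau$, with inputs in the $x$-basis and outputs in the $y$-basis. Each $x$-monomial is $\tau^g$ times a $y$-monomial with $g\le|B|$, and $g=|B|$ exactly when it has a box monomial as a factor. Hence $M_\tau$ converges to a matrix $M$ satisfying (i). The columns of $M$ indexed by box monomials are the corresponding columns of $\tilde\Lambda$.

**Step 4: reduction to $t$ steps.** Take a shortest path $0=p_0\to p_1\to\dots\to p_t\in B$ in $G$. None of $p_0,\dots,p_{t-1}$ lies in $B$. By (6), every $T_\tau y_{p_h,c}$ therefore vanishes when $s_{p_{h-1}}=0$. So $T_\tau$ sends a monomial containing $p_h$ to a combination of monomials containing $p_{h-1}$.

For a box monomial $\mu$, this gives $ET_\tau^t\mu=0$. By (5), $\Lambda_\tau\mu=\gamma^tT_\tau^t\mu$. It remains to show that $\tilde T^t$ is injective on the span of the box monomials, for some small $\sigma$.

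**Step 5: the paths carry their bits.** For $\beta\in\{0,1\}^\nu$, let $\mu^h_\beta$ be the $y$-monomial with support $B_h$ in which each $i$ takes the value in $X_{i,h}$ specified by $\beta$. The $\mu^t_\beta$ are the box monomials, up to scaling. Let $A_{\beta'\beta}$ be the coefficient of $\mu^0_{\beta'}$ in $\tilde T^t\mu^t_\beta$.

This coefficient is a sum over sequences of monomials $\mu^t,\dots,\mu^0$ leading from $\mu^t_\beta$ to $\mu^0_{\beta'}$, with $\mathrm{supp}\,\mu^h\subseteq B_h$. Each sequence contributes a nonnegative multiple of $\sigma^{\sum_{h\ge1}|\mathrm{supp}\,\mu^h|}$. The largest possible exponent is $\sum_{h\ge1}|B_h|$. It comes from the *full* sequences, which assign a value to every node of $H_B$.

When $\beta'=\beta$, the full sequence $(\mu^h_\beta)_h$ contributes positively. Indeed, every $\psi_{i,c}$ involved is positive at its values. Each small variable of the next layer appears through a factor $y_p^g=y_p$ or $(1+y_p)^g=1+gy_p$, with $g\ge1$.

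Conversely, suppose that a full sequence contributes. For the family of each $(i,h)$, some summand of $\psi_{i,c}$, indexed by a node $(i,h')$, equals one at the assigned values. If some large node of this family has a label equal to its layer, then $h'=h$, because the label sets are disjoint. In that case all large nodes of the family are correctly labeled and agree on their bits.

Each path starts at a correctly labeled node of layer $t$, and its consecutive nodes share a family. By induction along the path, its bit arrives unchanged in layer $0$. Thus $\beta'=\beta$.

The leading coefficient of the matrix polynomial $A(\sigma)$ is therefore diagonal with positive diagonal. So $\det A(\sigma)$ is a nonzero polynomial, and any small $\sigma>0$ that is not a root gives (ii). ∎

For each $B\subseteq V$ with $B\not\subseteq N$, we cover $\prod_{i\in B}(\mathcal S_i\setminus\{0\})$ by boxes with sides $n_i$. This takes at most
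$$\prod_{i\in B}\Big\lceil\frac{m_i-1}{n_i}\Big\rceil\le2^d(2d+2)^{(d+1)^2}\kappa$$
boxes. We use one expert from Lemma 14 per box. We add one expert whose environment resets all variables to $0$, for which $U=F_V$. In total there are at most $C_d\kappa$ experts, with arbitrary discount factors.

Let $r\in F_V\setminus F_N$. Among the supports of its monomials that are not contained in $N$, choose a maximal one, $B$. Choose a box of the cover containing a monomial of $r$ with this support. By maximality, every monomial of $r$ that has a box monomial as a factor is itself a box monomial. By (i) and (ii), $Mr\ne0$.

The stacked limit matrices hence have nullity at most $m_N$ on $F_V$, and so do the stacked $M_\tau$ for large $\tau$. Thus (2) has nullity at most $m_N$ for some signed mechanisms, and Lemma 11 concludes. ∎

**Proof of Remark 1.** We adapt [12, Example 3.15]. Take binary variables $u_0,u_1,u_2$ and ternary variables $w_1,w_2$, with $\mathrm{pa}(w_i)=\{u_0,u_i\}$ and $\mathrm{pa}(u_i)=\{w_1,w_2\}$. Let $G$ consist of $n$ disjoint copies of this graph and one persistent binary child of the action.

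Here $t=1$ for every $B$, and $m_B/\mathrm{cut}(B)$ is a product over the components of $H_B$. The component of a pair $\{w_1,w_2\}\subseteq B$ contributes $9/8$, and every other component contributes $1$. So $\kappa=(9/8)^n$.

Given $u_0=b$, the next law of $w_i$ lies in a plane $\Pi_{i,b}\subset\mathbb R^3$. The next law of $(w_1,w_2)$ hence lies in $\Pi_{1,0}\otimes\Pi_{2,0}+\Pi_{1,1}\otimes\Pi_{2,1}$. Two planes in $\mathbb R^3$ share a line, so this space has dimension at most $7$. Lemma 12, applied to the set of all ternary variables, gives $k^*\ge(9/7)^n$. ∎

### A.4 Proof of Corollary 6

Let $W$ be the set of parentless state variables. Lemma 12 with $B=W$ and $\rho=1$ gives $k^*\ge m$.

For each value $w$ of $s_W$, take two environments that always send $s_W$ to $w$. On the states with $s_W=w$, they are arbitrary environments on the persistent graph $G-W$. By Theorem 3, we can choose them so that the restriction $r_w$ of any $r\in K$ lies in $F_{N\setminus W}$. These $2m$ experts give $K=F_N$, and Lemma 11 yields $k^*\le2m$.

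*The value $m$ is attained.* Take one endogenous variable, whose parents are itself, the action and the shock. In environment $w$, the shock is always sent to $w$. The endogenous variable keeps its value, except that it is reset to $0$ when $s_W=w$ and $a\ne0$. Let $r\in K$. Any environment other than $w$ shows that $r_w$ does not depend on the action. Writing $r=(I-\gamma_wT^w)v$ then forces $v_w$, and hence $r_w$, to be constant. So $K=F_N$.

*The value $2m$ is attained.* Take a path $0\to1\to\dots\to n$ of persistent binary variables with $2^{n-1}>m$, and let the shock be a parent of each. In any environment, consider the $v\in F_V$ whose average under the law of the shock does not depend on $s_1$. They form a subspace of codimension $2^{n-1}$ and satisfy $Tv\in F_V$. So $U(T,\gamma)\cap F_V$ has codimension at most $2^{n-1}$ in $F_V$. Hence $K=F_N$ requires $k2^{n-1}\ge m2^n-m$, which gives $k>2m-1$. ∎

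### A.5 Proof of Theorem 7

The argument is a version of the unobservable subspace recursion from linear systems theory. We first show that, for generic $T$ and all $h\ge1$,
$$\{v\in F_{V_h}:Tv\in F_{V_h}\}=F_{V_{h+1}}.\tag{7}$$
The inclusion $\supseteq$ always holds, and equality is trivial for $h>L$. For $h\le L$, Lemma 11 reduces the claim to one example.

Give each variable of delay $h$ a designated parent of delay $h-1$. Let it keep its value when that parent equals $0$, and reset it to $0$ otherwise. Let all other variables keep their values. For $v\in F_{V_h}$, setting all variables of delay $h-1$ to $0$ in $Tv$ gives $v$. Setting them all to $1$ gives a function in $F_{V_{h+1}}$. If $Tv\in F_{V_h}$, these two functions coincide, which proves (7).

For $u\in F_{V_k}$, the functions $u,Tu,\dots,T^{k-1}u$ lie in $F_V$. Thus $p(T)u$ is well defined for $p(z)=\prod_{j\le k}(1-\gamma_jz)$, and it belongs to every $U(T,\gamma_j)$ with $j\le k$.

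We prove the reverse inclusion by induction, the case $k=1$ being the definition of $U$. Let $r=p(T)u$ with $u\in F_{V_k}$, and suppose that $r\in U(T,\gamma_{k+1})$. Polynomial division gives
$$p(z)=c+(1-\gamma_{k+1}z)q(z),\qquad \deg q<k,$$
where $c\ne0$ because the discount factors are distinct. Since $q(T)u\in F_V$, we get $u=(I-\gamma_{k+1}T)v$ for some $v\in F_{V_1}$.

If $v\in F_{V_h}$ with $h\le k$, then $Tv=(v-u)/\gamma_{k+1}\in F_{V_h}$, so $v\in F_{V_{h+1}}$ by (7). Hence $v\in F_{V_{k+1}}$, which completes the induction.

Each factor is injective, so $\dim K=m_{V_k}$. The experts generalize to $\gamma_{k+1}$ exactly when adding it leaves $K$ unchanged. This means $V_k=V_{k+1}$, that is, $k\ge L+1$. ∎

### A.6 Proof of Theorem 8

All $T^j$ agree on $F_{V\setminus J}$. So $K$ contains the space in (1), which equals $(I-\gamma T^1)(F_N+F_{V\setminus J})$ and has the stated dimension. It remains to bound $\dim K$ from above.

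If $J\subseteq D$ or $D\subseteq J$, the stated dimension is $m_{V\setminus(J\cap D)}$. Lemma 13, applied to the first two experts, concludes.

Now let $k\ge L+1$ and $W=J\cap N$. Choose distinct $\theta_1,\dots,\theta_k\in(0,1)$. In environment $j$, let each variable of $W$ keep its value with probability $\theta_j$, and be reset to $0$ otherwise. We take the other mechanisms generic.

For a value $w$ of $s_W$, let $|w|$ be its number of nonzero coordinates. Let $R^j_w$ be the environment on $G-W$ obtained by fixing $s_W=w$. This graph is persistent and has the same endogenous variables and delays as $G$. We have
$$(T^jv)_w=\theta_j^{|w|}R^j_wv_w+\big(\text{terms in } v_{w'}\text{ with }|w'|<|w|\big).$$
System (2) is thus block triangular, and its nullity is at most the sum of the nullities of its diagonal blocks. Block $w$ is system (2) for the experts $(R^j_w,\gamma\theta_j^{|w|})$. Their environments are generic among those on $G-W$ sharing the mechanisms outside $J\cap D$.

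For $w=0$, the discount factors are equal, and Lemma 13 bounds the nullity by $m_{V\setminus J}$. For $w\ne0$, they are distinct. Theorem 7 then gives nullity $m_{N\setminus J}$ when all $R^j_w$ equal one generic environment, so Lemma 11 gives this bound generically. The total is at most
$$m_{V\setminus J}+(m_W-1)m_{N\setminus J}=m_{V\setminus J}+m_N-m_{N\setminus J}.$$
A last application of Lemma 11 concludes. ∎

**Proof of Remark 2.** Take a persistent path $0\to1\to\dots\to L$ and an isolated persistent variable $e$ with $m_e>L+1$. Let $J=\{e\}$, so that $T^j=P\otimes Q^j$. Let $u$ be a nonconstant function of $s_L$. By (7), for generic $P$ we have $P^hu\in F_{V_{L-h}}\setminus F_{V_{L-h+1}}$. Hence $1,u,Pu,\dots,P^Lu$ are linearly independent.

The space $Y$ of rewards $\sum_{h=0}^Lg_h(s_e)P^hu$ thus has dimension $(L+1)m_e$. Modulo $U(T^j,\gamma)$, we have $g\,P^hu\equiv\gamma(Q^jg)P^{h+1}u$ for $h<L$. So each expert imposes at most $m_e$ linear conditions on $Y$, and $k\le L$ experts leave $\dim(K\cap Y)\ge m_e$.

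Every element of the space in (1) is a function of $s_e$ plus a function of the other variables and the action. An element of $Y$ has this form only if all $g_h$ are constant. This leaves dimension at most $L+1<m_e$, so (1) fails. ∎

### A.7 Proof of Corollary 9

If $J'\subseteq J$, then $T$ agrees with $T^1$ on $F_{V\setminus J}$. If $D\subseteq J$, then $K=F_N$. In both cases (1) gives $K\subseteq U(T,\gamma)$.

Conversely, suppose that the experts generalize to every replacement. Since $T^1$ is generic, we can complete it by $L$ replacements to a family for which Theorem 8 holds with $J'$ in place of $J$. The space $K$ is then contained in the ambiguity space of that family. By injectivity of $I-\gamma T^1$,
$$F_{V\setminus J}\subseteq F_N+F_{V\setminus J'}.$$
These spaces are spanned by monomials. Considering a monomial with support $V\setminus J$, we get $V\setminus J\subseteq N$ or $V\setminus J\subseteq V\setminus J'$. That is, $D\subseteq J$ or $J'\subseteq J$.

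If neither holds, there are therefore $r\in K$ and a replacement $T$ with $r\notin U(T,\gamma)$. The matrix $(I-\gamma T\mid r)$ then has full column rank. By Lemma 11, the same holds for a generic replacement. ∎

### A.8 Proof of Proposition 10

Write $v_p=\sum_wp(w)v(\cdot,w)$, so that $T^pv=P_{a,w}v_p$. Let $r=(I-\gamma T^{p^1})v$. We claim that $r\in U(T^p,\gamma)$ if and only if $v_{p^1}-v_p$ is constant.

If $r=(I-\gamma T^p)v'$, then $v-v'=\gamma P_{a,w}(v_{p^1}-v'_p)$. The left side does not depend on $a$, so by assumption $v_{p^1}-v'_p$ is a constant $c$. Then $v'=v-\gamma c$, and $v_{p^1}-v_p=(1-\gamma)c$. Conversely, if the last equality holds for some $c$, then $v'=v-\gamma c$ satisfies $r=(I-\gamma T^p)v'$.

Hence $r\in U(T^p,\gamma)$ exactly when all the vectors $v(x,\cdot)-v(x',\cdot)\in\mathbb R^m$ are orthogonal to $p-p^1$. Since $v$ is arbitrary, $K\subseteq U(T^p,\gamma)$ if and only if every vector orthogonal to $p^2-p^1,\dots,p^k-p^1$ is orthogonal to $p-p^1$. This says that $p$ lies in the affine hull of $p^1,\dots,p^k$. ∎
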